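\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,tikz,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{restatedone}{Theorem 1}
\newtheorem*{restatedtwo}{Theorem 2}

\begin{document}

\title{A Short Proof that All-Pairs Vitality Maximization (VIMAX)\\ is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textit{all-pairs vitality maximization problem (VIMAX)} asks which vertices to delete from a directed network so that as much flow as possible, summed over all source-sink pairs, depends on a given key vertex. Paul and Martonosi showed that VIMAX is NP-hard by a reduction from 3SAT that combines variable gadgets, clause gadgets and a weighting argument. We give a short proof by reduction from independent set. A graph with $n$ vertices and independence number $\alpha$ is turned into an acyclic, unit-capacity network with $2n+2$ vertices whose optimal vitality is exactly $n+\alpha$. Duplicating vertices in this network also shows that VIMAX is NP-hard to approximate within a factor of $|V|^{1/2-\varepsilon}$.
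\end{abstract}

\section{Introduction}

One way to disrupt a covert network is to make a hidden member handle more of its traffic, and so become easier to detect \cite{MartonosiEtAl, PM}. The traffic that depends on a vertex is measured by its \textit{all-pairs vitality}: the total amount by which the maximum flows between the other vertices drop when that vertex is deleted. In the \textit{all-pairs vitality maximization problem (VIMAX)}, the input is a directed graph with edge capacities and a key vertex $k$, and the task is to remove a set of vertices that leaves the all-pairs vitality of $k$ as large as possible. Paul and Martonosi proved that this problem is NP-hard \cite[Theorem 1]{PM}.

This paper gives a simpler proof of their theorem. The obstacle for any reduction is that the objective is a sum over all pairs of vertices. The proof in \cite{PM} encodes a whole formula in the flow between one pair, and then pads the graph so that this pair outweighs the others. We instead use the sum to do the counting. Each vertex of an independent set instance gets its own source, which contributes either zero or one, and the sources of two adjacent vertices cannot both contribute. The proof only has to inspect paths of at most three edges.

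Section~\ref{sec:lit} reviews earlier work and compares the two proofs. Section~\ref{sec:framework} defines the problem and states the results, and Section~\ref{sec:conc} concludes. The proofs are in Appendices~\ref{app:hard} and~\ref{app:approx}.

\section{Literature review}
\label{sec:lit}

We begin with work on vitality in general and then turn to the existing hardness proofs for VIMAX.

\subsection{Vitality and Network Diversion}

Freeman \textit{et al.} introduced all-pairs vitality as a flow-based centrality measure \cite{FBW}. Martonosi \textit{et al.} posed the problem of maximizing it by vertex deletion, for undirected graphs with unit capacities \cite{MartonosiEtAl}. The network diversion problem, studied by Cullenbine \textit{et al.}, has a related aim, but requires all remaining flow of one pair to use a designated edge, whatever the volume of that flow \cite{CWN}. Kucharczuk and Skibski use vertex cover to show that it is NP-hard to find a group of given size with the greatest vitality \cite{KS}. Their objective is the vitality of the deleted group, whereas VIMAX concerns the vitality of a vertex that stays in the graph.

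\subsection{Hardness of Vitality Maximization}

Ovadia proved NP-hardness for undirected, unit-capacity graphs \cite{Ovadia}. We rely on \cite{PM} for the content of that thesis. Paul and Martonosi adapt Ovadia's argument to directed graphs with general capacities \cite[Appendix A]{PM}. Given a 3SAT formula with $n$ variables and $m$ clauses, they place a gadget for each variable and each clause between two terminals, and attach $8(m+n+nm)$ leaves to each terminal to give that pair extra weight. They then bound the contribution of the remaining pairs, and decompose two maximum flows into paths in order to compare them gadget by gadget.

Our construction borrows two features from theirs. The key vertex has a single outgoing edge, and certain vertices can reach the sink either directly or by a detour through the key vertex. It needs only one kind of gadget, with two vertices, and it needs no leaves, no estimate of error terms and no gadget-by-gadget accounting of a shared flow.

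\section{Optimization framework}
\label{sec:framework}

We use the notation of \cite{PM}.

\subsection{Definitions}

Let $G=(V,E)$ be a directed graph with edge capacities and a key vertex $k$. We call $G$ connected if its underlying undirected graph is connected; the acyclic instances of \cite{PM} are connected in this sense. Write $z_{st}(G)$ for the value of a maximum $s$-$t$ flow, taken to be zero if $s$ or $t$ has been removed. When all capacities equal one, $z_{st}(G)$ is the largest number of edge-disjoint directed paths from $s$ to $t$. The \textit{all-pairs vitality} of $k$ is
\begin{equation}\label{eqn:vitality}
\mathcal{L}_k(G)=\sum_{\substack{s,t\in V\setminus\{k\}\\ s\neq t}}\bigl[z_{st}(G)-z_{st}(G\setminus\{k\})\bigr].
\end{equation}
Given a connected $G$ and a key vertex $k$, VIMAX is the problem of finding a removal subset $S\subseteq V\setminus\{k\}$ that maximizes $\mathcal{L}_k(G\setminus S)$.

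\subsection{Computational Complexity}

\begin{theorem}\label{thm:hard}
VIMAX is NP-hard, even on acyclic graphs in which every capacity equals one.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

The theorem places no limit on $|S|$ and protects no vertex other than $k$. It therefore also covers the version with a budget $|S|\le m$ in the input, used in the mixed integer program of \cite{PM}, since one may take $m=|V|$.

The reduction gives the optimal vitality exactly, and a small change to it yields a further result. This result plays no part in the proof of Theorem~\ref{thm:hard}.

\begin{theorem}\label{thm:approx}
For every fixed $0<\varepsilon<1/2$, it is NP-hard to approximate VIMAX within a factor of $|V|^{1/2-\varepsilon}$, even on acyclic graphs in which every capacity equals one.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

\section{Future Work and Conclusions}
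\label{sec:conc}

VIMAX contains the maximum independent set problem, already on acyclic, unit-capacity networks in which all flow through the key vertex goes to a single sink. Our argument leaves two questions.

\begin{itemize}
\item Undirected graphs: Like the proof in \cite{PM}, ours uses edge directions, so it does not reprove Ovadia's separate result for undirected graphs. Is there an equally short reduction in that setting?
\item Approximation: Can the exponent $1/2$ in Theorem~\ref{thm:approx} be raised, and what ratio can be achieved in polynomial time?
\end{itemize}

\appendix

\section{Proof of Theorem \ref{thm:hard}}
\label{app:hard}

The decision version of VIMAX asks, given $G$, $k$ and a number $C$, whether some removal subset $S$ has $\mathcal{L}_k(G\setminus S)\ge C$. For an undirected graph $H$, let $\alpha(H)$ be the largest size of an independent set. Deciding whether $\alpha(H)\ge q$, given $H$ and $q$, is NP-complete, since it is the clique problem in the complement of $H$ \cite{Karp}.

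\begin{restatedone}
VIMAX is NP-hard, even on acyclic graphs in which every capacity equals one.
\end{restatedone}

\begin{proof}
Let $H$ have vertices $1,\dots,n$. Build $G$ on the vertices $a_1,b_1,\dots,a_n,b_n,k,d$, with the following unit-capacity edges (see Figure~\ref{fig:reduction}):
\begin{itemize}
\item $(k,d)$;
\item $(a_i,d)$, $(a_i,b_i)$ and $(b_i,k)$ for each vertex $i$ of $H$;
\item $(b_i,a_j)$ for each edge $\{i,j\}$ of $H$ with $i<j$.
\end{itemize}
The graph is connected, and it is acyclic because every edge points forward in the list of vertices. We show that
\begin{equation}\label{eqn:opt}
\max_S\ \mathcal{L}_k(G\setminus S)=n+\alpha(H),
\end{equation}
which proves the theorem on taking $C=n+q$.

A path that passes through $k$ must continue along $(k,d)$ and stop there. Hence only pairs with sink $d$ contribute to the vitality, and for every $S$,
\begin{equation}\label{eqn:sum}
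\mathcal{L}_k(G\setminus S)=\sum_{s\neq k,d}\delta(s),
\qquad\text{where}\quad
\delta(s)=z_{sd}(G\setminus S)-z_{sd}(G\setminus(S\cup\{k\})).
\end{equation}
Each $\delta(s)$ is $0$ or $1$, since at most one path in an edge-disjoint family uses $(k,d)$.

First, let $I$ be an independent set of $H$, and remove $S=\{a_j: j\notin I\}$. For every $i$, the path $b_i$--$k$--$d$ can be added to any edge-disjoint family of $b_i$-$d$ paths that avoid $k$, so $\delta(b_i)=1$. For $i\in I$, the paths $a_i$--$d$ and $a_i$--$b_i$--$k$--$d$ carry two units of flow. Without $k$, the vertex $b_i$ is a dead end, because no neighbor of $i$ lies in $I$, and only one unit gets through. So $\delta(a_i)=1$, and $\mathcal{L}_k(G\setminus S)\ge n+|I|$.

Conversely, let $S$ be any removal subset, and put $I=\{i:\delta(a_i)=1\}$. By \eqref{eqn:sum}, $\mathcal{L}_k(G\setminus S)\le n+|I|$, so it remains to check that $I$ is independent. For each $i\in I$, some $a_i$-$d$ path in $G\setminus S$ passes through $k$, and so none of $a_i$, $b_i$, $d$ lies in $S$. If $i,j\in I$ were adjacent, with $i<j$, then the two edge-disjoint paths
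\[
a_i\text{--}d \qquad\text{and}\qquad a_i\text{--}b_i\text{--}a_j\text{--}d
\]
would avoid $S\cup\{k\}$. They saturate both edges leaving $a_i$, so $\delta(a_i)=0$, a contradiction. This proves \eqref{eqn:opt}.
\end{proof}

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[>=stealth, v/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
\node[v] (d) at (4.4,3) {$d$};
\node[v,fill=black!15] (k) at (4.4,-1.5) {$k$};
\foreach \i in {1,2,3}{
  \node[v] (a\i) at (2.2*\i,1.5) {$a_{\i}$};
  \node[v] (b\i) at (2.2*\i,0) {$b_{\i}$};
  \draw[->] (a\i) -- (d);
  \draw[->] (a\i) -- (b\i);
  \draw[->] (b\i) -- (k);
}
\draw[->,dashed] (b1) -- (a3);
\draw[->,dashed] (b2) -- (a3);
\draw[->] (k) .. controls (9.5,-1.5) and (9.5,3) .. (d);
\end{tikzpicture}
\caption{The graph $G$ when $H$ has three vertices and the edges $\{1,3\}$ and $\{2,3\}$, which give the dashed edges. The vitality of $k$ is $4$, with one unit from each of $b_1$, $b_2$, $b_3$ and $a_3$. Removing $a_3$ lets $a_1$ and $a_2$ contribute, and raises it to $5=n+\alpha(H)$.}
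\label{fig:reduction}
\end{center}
\end{figure}

\noindent\textit{Remark.} Theorem 2 of \cite{PM} says that it never helps to remove a vertex lacking two vertex-disjoint paths to $k$. Its proof uses a cut vertex, so those paths should be read in the underlying undirected graph. Figure~\ref{fig:reduction} shows that the statement fails for directed paths. Under the undirected reading there is no conflict with our reduction, because $a_i,b_i,k,d$ form a cycle.

\section{Proof of Theorem \ref{thm:approx}}
\label{app:approx}

We use the following theorem of Zuckerman \cite{Zuckerman}, which derandomizes a result of H{\aa}stad \cite{Hastad}: for every $\varepsilon>0$, it is NP-hard to approximate the maximum clique of an $n$-vertex graph within a factor of $n^{1-\varepsilon}$. By complementation, the same holds for the maximum independent set. We combine this with the standard device of giving a vertex more weight by duplicating it.

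\begin{restatedtwo}
For every fixed $0<\varepsilon<1/2$, it is NP-hard to approximate VIMAX within a factor of $|V|^{1/2-\varepsilon}$, even on acyclic graphs in which every capacity equals one.
\end{restatedtwo}

\begin{proof}
In the graph of Appendix~\ref{app:hard}, replace each $a_i$ by a set $A_i$ of $n$ copies, each with the same in-neighbors and out-neighbors as $a_i$. The new graph is connected and acyclic, and has $|V|=n^2+n+2\le 4n^2$ vertices. Equation~\eqref{eqn:sum} still holds, with every term equal to $0$ or $1$.

If $I$ is independent and we remove every $A_j$ with $j\notin I$, then, as before, every $b_i$ and every remaining copy contributes one. The optimal vitality is therefore at least $n(1+\alpha(H))$.

Conversely, for any $S$, let $I(S)$ be the set of those $i$ for which $\delta(a)=1$ for some $a\in A_i$. This set can be computed in polynomial time, and $\mathcal{L}_k(G\setminus S)\le n(1+|I(S)|)$. It is independent by the two-path argument of Appendix~\ref{app:hard}, applied to one contributing copy from $A_i$ and one from $A_j$.

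Now suppose that a polynomial-time algorithm finds a subset $S$ whose value is within a factor $\rho=|V|^{1/2-\varepsilon}$ of the optimum. Then $1+|I(S)|\ge\alpha(H)/\rho$. Return $I(S)$, or any single vertex if $I(S)$ is empty. This is an independent set of size at least $(1+|I(S)|)/2\ge\alpha(H)/(2\rho)$, and
\[
2\rho\le 4n^{1-2\varepsilon}\le n^{1-\varepsilon}\qquad\text{whenever } n\ge 4^{1/\varepsilon}.
\]
Smaller graphs can be solved by enumeration. We have thus approximated the maximum independent set within $n^{1-\varepsilon}$, which is NP-hard.
\end{proof}

\end{document}
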